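# The Statistical Threshold for a Single-Neuron Teacher with Nearly Orthogonal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhu proved that random feature regression misses the Hermite components of degree above $\ell$ of a random single-neuron teacher when $\Delta_\ell=\|(X^\top X)^{\odot(\ell+1)}-\mathrm{Id}\|_F$ tends to zero. We ask when a deterministic dataset hides the teacher from *every* procedure. For a smooth teacher of generative exponent $\ell+1\ge2$, the answer involves $\Delta_\ell$ and one further quantity,
$$\Lambda_\ell=\max_V\frac1{\dim V}\sum_{i=1}^n\|\Pi_Vx_i\|^{2\ell+2},$$
where $V$ ranges over subspaces. Let $t$ be the fraction of labelled points divided by the noise variance. If $t(\Lambda_\ell+\Delta_\ell)\le n^{-\eta}$, the labels are asymptotically independent in total variation, and no predictor asymptotically beats a constant at any test point. This holds for every dataset of unit vectors. If $t(\Lambda_\ell+\Delta_\ell)\ge n^{\eta}$ and the pairwise inner products tend to zero, the total variation distance tends to one. We deduce the exponent of the statistical sample complexity of detection for any nearly orthogonal input distribution.

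## 1 Introduction

Wang and Zhu [WZ23] analyze random feature ridge regression (RFRR) on a deterministic dataset $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ of unit vectors. Their labels are noisy values of a random neuron,
$$f^*(x)=\tau(\langle\beta,x\rangle),\qquad\beta\sim\mathcal N(0,\mathrm{Id}_d).$$
Their geometric hypothesis, called $\ell$-orthonormality, is that
$$\Delta_\ell:=\big\|(X^\top X)^{\odot(\ell+1)}-\mathrm{Id}\big\|_F$$
tends to zero. Under this hypothesis and a similar one on the test point, wide RFRR has test error at least $\|P_{>\ell}f^*\|_2^2-o(1)$ [WZ23, Theorem 2.13]. Here $P_{>\ell}$ keeps the Hermite components of degree above $\ell$.

RFRR is linear in the labels. Its failure therefore does not tell us whether information about the teacher is absent or merely unused. This suggests the following question.

> Which datasets hide the teacher from all procedures, and is $\Delta_\ell$ the quantity that decides it?

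We study the strongest form of hiding, in which the labels cannot be distinguished from independent draws. We also bound the test error of arbitrary predictors. It turns out that $\Delta_\ell$ is one of two terms in the answer. The other measures how strongly the data lean towards a subspace, per dimension of that subspace. It cannot be replaced by the rank or by the operator norm of $X$ (Section 3).

### 1.1 Our Contributions

We locate the information-theoretic detection threshold of each individual nearly orthogonal dataset, up to a factor $n^{o(1)}$.

- Below the threshold, the labels are nearly independent and no bounded function of $\beta$ can be estimated. The lower bound $\|P_{>\ell}f^*\|_2^2-o(1)$ then holds for every predictor and every test point (Theorem 2.4).
- Above the threshold, either a quadratic test or a search over one subspace detects the teacher (Theorem 2.6).
- For i.i.d. inputs and constant noise, we obtain a formula for the critical sample size that requires no symmetry of the input law (Corollary 2.8).

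The main difficulty is the first item, since there is no randomness in $X$ to average over. Section 2 states the results, Section 3 gives examples, and Appendix B contains the proofs.

### 1.2 Related Work

**Polynomial barriers.** Barriers for kernel and random feature methods were proved for random data in [GMMM21, DWY21] and for deterministic data in [WZ23]. They concern predictors that are linear in the labels.

**Single-index models.** Damian, Pillaud-Vivien, Lee and Bruna [DPLB24] introduced the generative exponent $k$. For Gaussian inputs they showed that $O(d)$ samples suffice statistically, whereas statistical query and low-degree algorithms need about $d^{k/2}$. This theory has been extended to spherically symmetric inputs [JKMS25, LM26]. Statistical thresholds with exact constants are known for i.i.d. designs [BKM+19, MM19] and for phase retrieval with subsampled Haar designs [DMM20]. These arguments use the law of the design. We obtain exponents rather than constants, but for each fixed design.

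**Bounds for general designs.** When every point is labelled, one can combine the Gaussian Poincaré inequality with the maximal correlation bound in [KO25]. This shows that no function of $\beta$ can be estimated if $t\|X\|^2\to0$. That condition does not give independence of the labels, and $\|X\|^2$ can exceed $\Lambda_\ell+\Delta_\ell$ by a power of $n$.

**Techniques.** Lemma B.1 adapts Lewis's variational change of density [Lew78]. Integrating a Gaussian field scale by scale and bounding connected diagrams is standard in renormalization [Gal85, BK87]. The algebra in Appendix A is a vector-valued form of Ruelle's [Rue69]. Coordinate decompositions of likelihood ratios appear in [Kun24], and cumulants govern low-degree estimation in [SW22]. To cover all estimators, we additionally control the remainder of the cumulant expansion.

## 2 Main Results

**Notations.** Throughout, $\ell\ge1$ is fixed, $k=\ell+1$, $G=X^\top X$, and $z_i=\langle\beta,x_i\rangle$. We write $\Pi_V$ for the orthogonal projection onto $V$, and $g$ for a standard Gaussian variable. The orthonormal Hermite polynomials are $h_a$, and $\zeta_a(\phi)=\mathbb E[\phi(g)h_a(g)]$.

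### 2.1 Model Assumptions

An unrestricted learner may transform the labels before using them. The low Hermite coefficients must therefore vanish for all functions of $\tau$, and not only for $\tau$ itself.

**Assumption 2.1.** The function $\tau$ and each of its derivatives are bounded. Moreover,
$$\mathbb E[h_a(g)\mid\tau(g)]=0\quad(1\le a\le\ell),\qquad\zeta_k(\tau)\ne0.$$

Thus $\tau$ has generative exponent $k$, and $\|P_{>\ell}f^*\|_2^2=\operatorname{Var}\tau(g)$ is the error of the best constant predictor. Examples are $\cos z$ for $\ell=1$ and $z^2e^{-z^2}$ for $\ell=3$ [DPLB24]. Suitable powers of the smooth links constructed in [DPLB24] give examples for every $\ell$.

**Assumption 2.2.** Each point is labelled independently with probability $p\in(0,1]$. A labelled point receives $y_i=f^*(x_i)+\varepsilon_i$, with independent noise $\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2)$ and $\sigma_\varepsilon\ge1$. An unlabelled point receives the symbol $y_i=*$. We set
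$$t=p/\sigma_\varepsilon^2.$$

The label model of [WZ23] is the case $p=1$. Any fixed positive noise level is covered by rescaling $\tau$.

Let $\mathbb P$ be the law of $y=(y_1,\dots,y_n)$. All its coordinates have the same marginal $\nu$, and we put $\mathbb Q=\nu^{\otimes n}$.

### 2.2 The Subspace Density of a Dataset

Define
$$\Lambda_\ell:=\max_{V\ne\{0\}}\frac1{\dim V}\sum_{i=1}^n\|\Pi_Vx_i\|^{2k}.$$
We usually write $\Lambda$ and $\Delta$ without the subscript.

**Proposition 2.3.** Every dataset of unit vectors satisfies the following.

1. $\max(1,n/d)\le\Lambda\le\|X\|^2$.
2. $\|(X^\top x)^{\odot k}\|_2^2\le\Lambda$ for every unit vector $x$.
3. If a maximizing subspace has dimension $r$, then $\Lambda\le r^{\ell}(1+\Delta)$.
4. If $\ell=1$, then $\Lambda\le1+\Delta$.

To interpret $\Lambda$, suppose that we guess $\Pi_V\beta$. A correct guess raises the log-likelihood by roughly $t\sum_i\|\Pi_Vx_i\|^{2k}$, while searching over all guesses costs roughly $\dim V$. So some such search pays off when $t\Lambda\gg1$. Pairwise correlations, in turn, become visible when $t\Delta\gg1$. Our main theorem says that, up to a factor $n^{o(1)}$, nothing does better than these two strategies.

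### 2.3 A Barrier for All Predictors

**Theorem 2.4 (Below the threshold).** Suppose Assumptions 2.1 and 2.2 hold, and fix $\eta,K>0$. There is a constant $C=C(\tau,\ell,\eta,K)$ such that the following holds for every dataset of unit vectors with
$$t(\Lambda+\Delta)\le n^{-\eta}.\tag{2.1}$$

(i) The labels are nearly independent:
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le Ct\Delta+Cn^{-K}.$$

(ii) For every unit vector $x$ and every measurable predictor $\hat f=\hat f(X,x,y)$,
$$\mathbb E|\hat f-f^*(x)|^2\ge\|P_{>\ell}f^*\|_2^2-Ct\big\|(X^\top x)^{\odot(\ell+1)}\big\|_2^2-Cn^{-K}.$$

(iii) For every measurable $\psi:\mathbb R^d\to[-1,1]$,
$$\operatorname{Var}\big(\mathbb E[\psi(\beta)\mid y]\big)\le Cn^{-\eta/4}.$$

By Proposition 2.3(2), the middle term in (ii) is at most $Cn^{-\eta}$. No orthogonality condition on the test point is needed.

The proof reveals $\beta$ along the spectral subspaces of an extremal matrix adapted to $X$. At each scale, the conditional cumulants of the labels depend only weakly on the block of $\beta$ that was revealed last. Repeated Gaussian integration by parts then removes that block, with an error smaller than any prescribed power of $n$.

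**Remark 2.5 (Optimality).** The middle term in (ii) has the right order, and a kernel smoother attains it. Put
$$\xi_i=p^{-1}\big(y_i-\zeta_0(\tau)\big)\ \text{ if }y_i\ne*,\qquad\xi_i=0\ \text{ otherwise}.\tag{2.2}$$
Let $R=\|(X^\top x)^{\odot k}\|_2^2$, and suppose that $\max_i|\langle x,x_i\rangle|$ is below a small constant. The statistic $\sum_i\langle x,x_i\rangle^k\xi_i$ has covariance at least $\zeta_k(\tau)^2R/2$ with $f^*(x)$. Its variance is at most $CR(t^{-1}+1+\Delta)$, which is $O(R/t)$ under (2.1). A multiple of it therefore lowers the error of the constant predictor by at least $ctR$.

### 2.4 Sharpness on Every Nearly Orthogonal Dataset

**Theorem 2.6 (Above the threshold).** Suppose Assumptions 2.1 and 2.2 hold. Consider any sequence of datasets of unit vectors with $\max_{i\ne j}|\langle x_i,x_j\rangle|\to0$. If
$$t(\Lambda+\Delta)\ge n^\eta$$
for a fixed $\eta>0$, then $\mathrm{TV}(\mathbb P,\mathbb Q)\to1$.

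**Remark 2.7 (Comparison with $\ell$-orthonormality).** For $\ell=1$, Proposition 2.3(4) shows that $1+\Delta$ alone determines the threshold. Thus $\Delta_1\to0$ hides the teacher from every procedure as soon as $t\le n^{-\eta}$. This fails for every $\ell\ge2$: Section 3 gives datasets with $\Delta_\ell\to0$ and polynomially large $\Lambda_\ell$.

Since $\Lambda\ge1$, condition (2.1) requires either some thinning of the labels or growing noise. For i.i.d. inputs, thinning only changes the sample size, so this restriction disappears.

**Corollary 2.8 (General input distributions).** Suppose Assumption 2.1 holds, and fix $\sigma_\varepsilon$ and $\eta>0$. Let $\mathcal D_d$ be any distribution on $\mathbb S^{d-1}$. Draw $N\ge1$ independent inputs from it and label all of them. For independent $x,x'\sim\mathcal D_d$, define
$$\frac1{N_*}=\max_{V\neq\{0\}}\frac{\mathbb E\|\Pi_Vx\|^{2k}}{\dim V}+\big(\mathbb E\langle x,x'\rangle^{2k}\big)^{1/2}.$$
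Then, as $d\to\infty$:

(i) If $N\le d^{-\eta}N_*$, then $\mathbb E_X\mathrm{TV}(\mathbb P,\mathbb Q)\to0$. Every predictor has expected error at least $\|P_{>\ell}f^*\|_2^2-o(1)$, uniformly over unit test points.

(ii) If $N\ge d^\eta N_*$, and $\Pr(|\langle x,x'\rangle|>\gamma_d)\le d^{-2k-9}$ for some $\gamma_d\to0$, then $\mathbb E_X\mathrm{TV}(\mathbb P,\mathbb Q)\to1$.

## 3 Examples

**Spherical data.** Take $n=d^\alpha$ uniform points on the sphere, with $\alpha>1$. With high probability $\|X\|^2\le Cn/d$ [Ver18], so $\Lambda\asymp n/d$. Also $\mathbb E\Delta^2\asymp n^2d^{-k}$. The threshold is therefore $tn=d^{1+o(1)}$. If $1<\alpha<k/2$, then $\Delta\to0$ in probability although $\Lambda$ is polynomially large. The larger value $tn\asymp d^{k/2}$, which corresponds to $t\Delta\asymp1$, agrees with the computational threshold in [DPLB24].

**A weak common factor.** Let $x_i=(\sqrt\gamma\,u_i,\sqrt{1-\gamma}\,e_i)$, where the $u_i$ are independent and uniform on $\mathbb S^{r-1}$, $r\le n$, and $\gamma\to0$. The dataset has rank $n$, and with high probability
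$$\Lambda\asymp1+\frac{n\gamma^k}r,\qquad\|X\|^2\asymp1+\frac{n\gamma}r.$$
The upper bound on $\Lambda$ follows from Minkowski's inequality and Proposition 2.3(1), applied to the two components. The lower bound follows by taking $V=\mathbb R^r$. Since $\mathbb E\Delta^2\le C(n\gamma^k/r)^2$, the threshold is set by $\Lambda$, and the operator norm can miss it by a factor $\gamma^{-\ell}$.

**Orthogonal clusters.** Take $m$ mutually orthogonal clusters of $s\ge2$ points, with inner products $\gamma\in(0,1)$ inside each cluster. The same argument gives $\Lambda\asymp1+s\gamma^k$, whereas $\Delta\asymp\sqrt m\,s\gamma^k$. For large $m$ the Frobenius term dominates. Evidence from independent clusters then accumulates for detection, even when no single cluster supports prediction.

## 4 Conclusion

The Frobenius norm of [WZ23] and the subspace density together determine when a nearly orthogonal dataset reveals the presence of a single-neuron teacher. For $\ell=1$ the Frobenius norm suffices, and for $\ell\ge2$ it does not.

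The results have three limitations. The threshold is located only up to $n^{o(1)}$, and we do not know whether a constant factor suffices. The teacher is smooth and bounded. Above the threshold we prove detection rather than small test error, and the cluster example shows that the latter need not follow.

## A Additional Notations and Definitions

Put $R_i=\sum_{i'\ne i}G_{ii'}^{2k}$, so that $\sum_iR_i=\Delta^2$.

A function $\phi$, possibly Hilbert-space valued, has *rank at least $m$* if $\zeta_a(\phi)=0$ for $0\le a<m$. Its derivative then has rank at least $m-1$.

The joint cumulant of Hilbert-space valued random variables is
$$\kappa(W_v:v\in S)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{B\in\pi}\mathbb E\bigotimes_{v\in B}W_v,$$
where $\pi$ ranges over partitions of $S$. It vanishes if the family splits into two nonempty independent subfamilies.

**Standard tools.** We use four known facts.

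(T1) *Price's formula* [Pri58]. Let $Z\sim\mathcal N(\mu(\theta),\Sigma(\theta))$, and let $F$ be smooth with polynomially bounded derivatives. Then
$$\partial_\theta\mathbb EF(Z)=\sum_v\dot\mu_v\,\mathbb E\partial_vF(Z)+\frac12\sum_{u,v}\dot\Sigma_{uv}\,\mathbb E\partial_u\partial_vF(Z).$$

(T2) *The Maurey–Pisier rotation* [Pis86]. Let $g,g'$ be independent standard Gaussian vectors. If $b\in L^2$ and $F$ is smooth with bounded gradient, then
$$\operatorname{Cov}(b(g),F(g))=\sum_u\mathbb E[U_u(g)\,\partial_uF(g)],$$
where $u$ runs over coordinates and
$$U_u(g)=\int_0^{\pi/2}\mathbb E_{g'}\big[g'_u\,b(g\cos\theta+g'\sin\theta)\big]\,d\theta.$$
This follows by differentiating $\mathbb E[b(g)F(g\cos\theta+g'\sin\theta)]$ and using rotation invariance. It also holds for bilinear products of Hilbert-space valued functions. By the Bessel and Jensen inequalities,
$$\Big\|\Big(\sum_u\|U_u\|^2\Big)^{1/2}\Big\|_{L^q}\le\frac\pi2\|b\|_{L^q}\qquad(q\ge2).\tag{A.1}$$

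(T3) *The Efron–Stein inequality* [ES81]. Under a product measure, $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F_i$ does not depend on coordinate $i$.

(T4) *The Carbery–Wright inequality* [CW01]. A nonzero polynomial $F$ of degree at most $m$ in independent Gaussian variables satisfies $\Pr(|F|\le\alpha\|F\|_{L^2})\le Cm\,\alpha^{1/m}$.

**The label algebra.** In this construction, divide the labels by $\sigma_\varepsilon$. Let $\nu_z$ be the law of a label given $z_i=z$. On $\mathbb R$ it has density $p\,\varphi(y-\tau(z)/\sigma_\varepsilon)$, where $\varphi$ is the standard Gaussian density. For every $z$, this density is at least
$$\varphi_0(y)=p\,\varphi(y)\exp\big(-\|\tau\|_\infty|y|-\|\tau\|_\infty^2/2\big).$$

Let $\mathcal H$ be the Hilbert space of functions $h$ on $\mathbb R$ with $\int h=0$ and $\|h\|^2=\int h^2/\varphi_0<\infty$. We regard its elements as signed measures with no mass at $*$. Put $\mathsf Y(z)=\nu_z-\nu\in\mathcal H$.

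For $|v|\le\|\tau\|_\infty$, each derivative of $v\mapsto p\,\varphi(\cdot-v)$ has norm $O(\sqrt p)$. Hence
$$\sup_z\|\partial_z^a\mathsf Y(z)\|\le C_a\sqrt t\qquad(a\ge0).\tag{A.2}$$
Since $\mathsf Y(z)$ is a centered function of $\tau(z)$, it has rank at least $k$ by Assumption 2.1.

Let $\mathcal A=\bigoplus_{S\subseteq[n]}\mathcal H^{\otimes S}$, graded by $|S|$. We write $\mathsf a^{(m)}$ for the part of degree $m$, and $\mathsf a^{\le D}$ for the truncation at degree $D$. Give $\mathcal A$ the commutative product
$$(\mathsf a\mathsf b)_S=\sum_{T\subseteq S}\mathsf a_T\otimes\mathsf b_{S\setminus T}.$$
By Cauchy–Schwarz, multiplication is a linear map of norm at most $\binom{m+m'}m^{1/2}$ on the Hilbert tensor product of the parts of degrees $m$ and $m'$. Elements with constant term $1$ have inverses and logarithms, given by finite series.

Identify $\mathsf a\in\mathcal A$ with the signed measure $\sum_S\mathsf a_S\otimes\nu^{\otimes S^c}$. Let $\mathsf Y_i$ be $\mathsf Y(z_i)$ placed at $S=\{i\}$, and set
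$$\mathsf L=\prod_{i=1}^n(1+\mathsf Y_i).$$
Then $\mathsf L$ is the law of $y$ given $\beta$, and $\mathbb E\mathsf L=\mathbb P$.

For a signed measure $\mu$, write $\|\mu\|_{\mathbb P}=\|d\mu/d\mathbb P\|_{L^2(\mathbb P)}$. Every random element $\mathsf a=\mathsf a(\beta)$ satisfies
$$\|\mathbb E[\mathsf a\mathsf L]\|_{\mathbb P}\le\|\mathsf a\|_{L^2}.\tag{A.3}$$
Indeed, $\mathsf a\mathsf L=\sum_S\mathsf a_S\otimes\bigotimes_{i\notin S}\nu_{z_i}$. The densities of these summands relative to $\bigotimes_i\nu_{z_i}$ are orthogonal, because $\mathsf a_S$ integrates to zero in each variable. Their norms are at most $\|\mathsf a_S\|$, by the choice of $\varphi_0$. Taking the conditional expectation given $y$ proves (A.3).

## B Proofs of Main Results in Section 2

### B.1 Proof of Proposition 2.3

The lower bounds in (1) and (2) follow by taking $V=\mathbb R^d$ or a line. The upper bound in (1) follows from $\|\Pi_Vx_i\|^{2k}\le\|\Pi_Vx_i\|^2$.

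The vectors $x_i^{\otimes k}$ have Gram matrix $G^{\odot k}$, whose operator norm is at most $1+\Delta$. The projection $\Pi_V^{\otimes k}$ has rank $r^k$. Hence $\sum_i\|\Pi_Vx_i\|^{2k}\le r^k(1+\Delta)$, which gives (3).

For $k=2$, we have $\sum_i\langle\Pi_V,x_ix_i^\top\rangle^2\le(1+\Delta)\|\Pi_V\|_F^2$, which gives (4). ∎

In particular, (2) implies $R_i+1\le\Lambda$.

### B.2 A Multiscale Decomposition of the Dataset

In Sections B.2 and B.4 we assume (2.1). We also restrict $\beta$ to the span of the data, so that $d\le n$. Put
$$\Theta=(1+\log_2n)^k\Lambda+\Delta.$$

**Lemma B.1.** There are a matrix $0\preceq A\preceq\mathrm{Id}$ and weights
$$\omega_i\ge\max\big\{x_i^\top Ax_i,\ (R_i/\Theta)^{1/k},\ n^{-1/k}\big\}$$
such that
$$\sum_i\omega_i^{k-1}x_ix_i^\top\preceq3^k\Theta A^{k-1}.\tag{B.1}$$

*Proof.* Let $\mathcal K=\{B\succeq0:\operatorname{Tr}B^k\le1\}$. The $a$-th largest eigenvalue of any $B\in\mathcal K$ is at most $a^{-1/k}$. Grouping the eigenvectors dyadically gives
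$$B\preceq\sum_{0\le j\le\log_2n}2^{-j/k}\Pi_{V_j},\qquad\dim V_j\le2^j.$$
Minkowski's inequality then yields $\sum_i(x_i^\top Bx_i)^k\le\Theta$.

Let $b_i=(R_i/\Theta)^{1/k}+n^{-1/k}$. Since $\sum_iR_i\le\Theta^2$ and $\Theta\ge1$, we have $\|b\|_k\le2\Theta^{1/k}$. Choose $A\in\mathcal K$ maximizing $\sum_i(x_i^\top Ax_i+b_i)^k$, and put $\omega_i=x_i^\top Ax_i+b_i$. Then $\sum_i\omega_i^k\le3^k\Theta$.

Let $\Sigma$ denote the left side of (B.1). By first-order optimality on the convex set $\mathcal K$, the matrix $A$ also maximizes $B\mapsto\operatorname{Tr}(\Sigma B)$. The equality case of Hölder's inequality for Schatten norms gives $\operatorname{Tr}A^k=1$ and $\Sigma=\lambda A^{k-1}$. Finally,
$$\lambda=\operatorname{Tr}(\Sigma A)\le\sum_i\omega_i^k\le3^k\Theta.\qquad∎$$

Set $J=\lceil2/\eta\rceil$ and $s_j=n^{-j/(kJ)}$ for $0\le j\le J$. For $j<J$, let $\Pi_j$ be the spectral projection of $A$ onto $(s_j,\infty)$. Set $\Pi_J=\mathrm{Id}$, and note that $\Pi_0=0$. We call the range of $\Pi_j-\Pi_{j-1}$ *block $j$*.

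**Lemma B.2.** Fix $1\le j\le J$, and put
$$w_i=\min(1,\omega_i/s_j),\qquad c_{ii'}=\langle x_i,(\mathrm{Id}-\Pi_j)x_{i'}\rangle.$$
Then $\|\Pi_jx_i\|^2\le w_i$, and
$$\sum_{i'\ne i}w_{i'}^{k-1}c_{ii'}^2\le C\Theta w_i,\qquad\sum_{i'\ne i}c_{ii'}^{2k}\le C\Theta w_i^k.\tag{B.2}$$
Moreover, every unit vector $u$ in block $j$ satisfies
$$\sum_iw_i^{k-1}\langle x_i,u\rangle^2\le C\Theta n^{1/J}.\tag{B.3}$$

*Proof.* On block $j$ we have $A\preceq s_{j-1}\mathrm{Id}$. By (B.1), the left side of (B.3) is at most $3^k\Theta(s_{j-1}/s_j)^{k-1}$. This proves (B.3).

If $j=J$, then $w_i=1$ and $c_{ii'}=0$, so the other claims are immediate. Suppose that $j<J$. The inequality $\Pi_j\preceq A/s_j$ gives $\|\Pi_jx_i\|^2\le w_i$.

Put $v=(\mathrm{Id}-\Pi_j)x_i$. Since $k\ge2$ and $A\preceq s_j\mathrm{Id}$ on the range of $\mathrm{Id}-\Pi_j$, we have
$$v^\top(A/s_j)^{k-1}v\le\min(1,x_i^\top Ax_i/s_j)\le w_i.$$
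Together with (B.1), this proves the first inequality in (B.2).

For the second, write $c_{ii'}=G_{ii'}-\langle\Pi_jx_i,x_{i'}\rangle$. Proposition 2.3(2) gives
$$\sum_{i'\ne i}c_{ii'}^{2k}\le4^k\big(R_i+\Lambda\|\Pi_jx_i\|^{2k}\big).$$
Both terms in parentheses are at most $\Theta w_i^k$. For the first, use $R_i\le\Theta\min(1,\omega_i^k)$ and $s_j\le1$. ∎

### B.3 Bounds for Gaussian Diagrams

All multigraphs below are loopless. Products over edges count multiplicity, and $0^0=1$.

**Lemma B.3.** Let $(Z_v)_{v\in S}$ be jointly Gaussian, with means $\mu_v$, variances $1-\rho_v^2$, and off-diagonal covariances $c_{uv}$. Suppose that
$$|\mu_v|,\ |\rho_v|\le\Gamma\sqrt{w_v},\qquad\Gamma\ge1,\quad w_v\in[0,1].$$
Let $\phi_v$ be smooth Hilbert-space valued functions with polynomially bounded derivatives and rank at least $k_v$. Let $F$ be one of the following:

(a) the joint moment of the $\phi_v(Z_v)$;

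(b) the covariance of their products over a set $B$ and over $S\setminus B$;

(c) their joint cumulant.

Then
$$\|F\|\le C\Gamma^C\sum_H\prod_{uv\in H}|c_{uv}|\prod_{v\in S}w_v^{(k_v-\deg_Hv)_+/2}.$$
The sum is over multigraphs on $S$ with at most $C$ edges. In case (b) they have an edge leaving $B$, and in case (c) they are connected. The constant depends only on $|S|$, the $k_v$, and the derivative bounds.

*Proof.* Let $\mathcal B$ be empty in case (a), equal to $\{B\}$ in case (b), and the family of all nonempty proper subsets of $S$ in case (c).

For each $B\in\mathcal B$, multiply the covariances between $B$ and its complement by a parameter $\theta_B\in[0,1]$. This preserves positive semidefiniteness. Next replace each $Z_v$ by $\theta_vZ_v+\sqrt{1-\theta_v^2}\,g_v$, where $\theta_v\in[0,1]$ and the $g_v$ are fresh independent standard Gaussians. The resulting means, variances and covariances are
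$$\theta_v\mu_v,\qquad1-\theta_v^2\rho_v^2,\qquad c_{uv}\,\theta_u\theta_v\prod_{B\in\mathcal B\text{ separating }u,v}\theta_B.\tag{B.4}$$
By (T1), the corresponding quantity $F(\theta)$ is smooth on the parameter cube.

The function $F(\theta)$ vanishes when some $\theta_B=0$. It also vanishes to order $k_v$ at $\theta_v=0$. To see this, note that each term of $F$ has one factor containing $\phi_v$, and that Mehler's formula gives
$$\partial_\theta^a\big|_{\theta=0}\,\mathbb E\phi_v\big(\theta z+\sqrt{1-\theta^2}\,g\big)=a!\,\zeta_a(\phi_v)h_a(z).$$
Taylor's formula in each parameter therefore yields
$$\|F(1,\dots,1)\|\le\sup_\theta\Big\|\prod_v\partial_{\theta_v}^{k_v}\prod_{B\in\mathcal B}\partial_{\theta_B}F(\theta)\Big\|.$$

Expand this derivative using (T1) and (B.4). Each term is a monomial of bounded degree in the $\mu_v$, $\rho_v^2$ and $c_{uv}$, times a quantity of norm at most $C\Gamma^C$. Let $H$ be the multigraph of its factors $c_{uv}$.

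Each derivative $\partial_{\theta_B}$ requires an edge of $H$ leaving $B$. A factor $\mu_v$ or $c_{uv}$ absorbs at most one derivative $\partial_{\theta_v}$, and a factor $\rho_v^2$ absorbs at most two. Hence the total degree of the monomial in $\mu_v$ and $\rho_v$ is at least $k_v-\deg_Hv$. The bound follows. ∎

For standard Gaussian variables we may take $w_v=0$. Then only multigraphs with $\deg_Hv\ge k_v$ for all $v$ contribute.

**Lemma B.4.** Let $w\in[0,1]^n$, and let $B$ be a symmetric matrix with entries in $[0,1]$ and zero diagonal. Suppose that for every $i$,
$$\sum_{i'}w_{i'}^{k-a}B_{ii'}^a\le Mw_i^a\qquad\text{for }a=1\text{ and }a=k.\tag{B.5}$$
Let $H$ be a connected multigraph with $m$ vertices and root $o$. Let $k_o\in\{k-1,k\}$, and put $k_v=k$ for $v\ne o$. Then
$$\sum_{\iota:\,\iota(o)=i}\ \prod_{uv\in H}B_{\iota(u)\iota(v)}\prod_vw_{\iota(v)}^{(k_v-\deg_Hv)_+}\le M^{m-1}w_i^{k_o},$$
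where $\iota$ ranges over maps from the vertices of $H$ to $[n]$.

*Proof.* Hölder's inequality extends (B.5) to all $1\le a\le k$. We induct on the number of edges. The case $m=1$ is an equality.

Suppose that some edge is not a bridge and has both endpoints of degree greater than $k$. Deleting it keeps $H$ connected, changes no exponent of $w$, and does not decrease the sum. So we may assume that no such edge exists.

We claim that some vertex $v\ne o$ has degree at most $k$ and is not a cut vertex. In the block decomposition of $H$, choose an end block and a vertex $v_0$ in it such that its other vertices are neither cut vertices nor the root. If $H$ is a single block, take $v_0=o$. There are two cases.

- The block has at least three vertices. It then contains an edge that avoids $v_0$ and lies on a cycle. One endpoint of this edge has degree at most $k$.
- The block is $\{v_0,v\}$. If $\deg v>k$, its parallel edges are not bridges and both endpoints have degree greater than $k$. This was excluded.

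This proves the claim. Let $u_1,\dots,u_a$ be the neighbours of $v$, listed with multiplicity, so that $1\le a\le k$. Hölder's inequality and (B.5) give
$$\sum_{i'}w_{i'}^{k-a}\prod_{b=1}^aB_{i'\iota(u_b)}\le M\prod_{b=1}^aw_{\iota(u_b)}.$$
Thus summing over $\iota(v)$ costs a factor $M$ and gives each neighbour one power of $w$ for every edge it loses. Since $w\le1$, the induction hypothesis for $H-v$ completes the proof. ∎

### B.4 A Cumulant Expansion with Remainder

Let $\mathbb E_j$ denote conditional expectation given $\Pi_j\beta$, and put
$$\mathsf L_j=\mathbb E_j\mathsf L,\qquad\mathsf K_j=\log\mathsf L_j,\qquad\delta=n^{-\eta/8}.$$
Expanding the logarithm shows that $(\mathsf K_j)_S$ is the conditional joint cumulant of $(\mathsf Y_i)_{i\in S}$. We write $\partial_u$ for the derivative in $\beta$ along $u$.

**Lemma B.5.** For $1\le j\le J$ and fixed $m\ge1$ and $q<\infty$,
$$\Big\|\sup_u\|\partial_u\mathsf K_j^{(m)}\|\Big\|_{L^q}\le C_{m,q}\,\delta^m,$$
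where the supremum is over unit vectors in block $j$.

*Proof.* Given $\Pi_j\beta$, the $z_i$ are Gaussian with means $\mu_i=\langle\Pi_jx_i,\beta\rangle$, variances $1-\|\Pi_jx_i\|^2$, and covariances $c_{ii'}$. Lemma B.3 applies with the weights of Lemma B.2 and
$$\Gamma=1+\max_{i}\frac{|\mu_i|}{\|\Pi_jx_i\|},$$
where $0/0=0$. We have $\|\Gamma\|_{L^q}\le C_q\sqrt{\log(2n)}$.

Let $\kappa_{S,i}$ be the conditional cumulant over $S$ with $\mathsf Y(z_i)$ replaced by $\mathsf Y'(z_i)$. Then
$$\partial_u(\mathsf K_j)_S=\sum_{i\in S}\langle x_i,u\rangle\,\kappa_{S,i}.$$
The function $\mathsf Y'$ has rank at least $k-1$. Apply Lemma B.3 using (A.2), and square the result. Then sum over $S$ by Lemma B.4, taking $B_{ii'}=c_{ii'}^2$ off the diagonal. Its hypothesis is (B.2). We obtain
$$\sum_{S\ni i,\ |S|=m}\|\kappa_{S,i}\|^2\le C\Gamma^Ct^m\Theta^{m-1}w_i^{k-1}.$$
By Cauchy–Schwarz and (B.3), all unit vectors $u$ in block $j$ satisfy
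$$\|\partial_u\mathsf K_j^{(m)}\|^2\le C\Gamma^C(t\Theta)^mn^{1/J}.$$
By (2.1) and $1/J\le\eta/2$, each fixed $L^q$ norm of the right side is at most $n^{-\eta m/2}$ times a polylogarithmic factor. This is $O(\delta^{2m})$. ∎

Fix an integer $D\ge1$. We use two classes of random elements of $\mathcal A$, both functions of $\beta$.

- An element $\mathsf a$ is *admissible* if it has degree at most $D$ and $\|\mathsf a^{(m)}\|_{L^q}\le C_q\delta^m$ for all $m$ and all $q<\infty$.
- An element $\mathsf r$ is a *remainder of order $\gamma$* if it is supported in degrees $D<m\le(J+1)D$ and $\|\mathsf r\|_{L^q}\le C_qn^\gamma\delta^D$ for all $q<\infty$.

In the next statement, the constants for $\mathsf b$ and $\mathsf r$ depend only on those for $\mathsf a$ and on $\tau,\ell,\eta,D$.

**Proposition B.6.** Let $0\le j\le J$, and let $\mathsf a$ be admissible. Then
$$\mathbb E_j[\mathsf a\mathsf L]=\mathsf b\,\mathsf L_j+\mathbb E_j[\mathsf r\mathsf L],\tag{B.6}$$
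where $\mathsf b$ is an admissible function of $\Pi_j\beta$, and $\mathsf r$ is a remainder of order $2(J-j)$ and degree at most $(J-j+1)D$. Moreover,
$$\mathsf b=\big(\mathbb E_j[\mathsf a\mathsf L]\,\mathsf L_j^{-1}\big)^{\le D}.\tag{B.7}$$

*Proof.* Equation (B.7) follows from (B.6), because $\mathsf r$ has no component of degree at most $D$. We prove (B.6) by downward induction. For $j=J$, take $\mathsf b=\mathsf a$ and $\mathsf r=0$. Now assume the proposition at a level $j\ge1$.

*Step 1: the derivative of $\mathsf L_j$.* Let $u$ run over an orthonormal basis of block $j$. We have $\partial_u\mathsf L=\mathsf s_u\mathsf L$, where $\mathsf s_u$ has degree one and components $\langle x_i,u\rangle\mathsf Y'(z_i)$. By (A.2) and $t\le n^{-\eta}$, the element $\mathsf s_u/\sqrt n$ is admissible, uniformly in $u$.

Note that $\partial_u\mathsf L_j=\mathbb E_j[\mathsf s_u\mathsf L]$ and $(\partial_u\mathsf L_j)\mathsf L_j^{-1}=\partial_u\mathsf K_j$. The induction hypothesis therefore gives
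$$\partial_u\mathsf L_j=\mathsf g_u\mathsf L_j+\mathbb E_j[\mathsf r_u\mathsf L],\qquad\mathsf g_u=(\partial_u\mathsf K_j)^{\le D},\tag{B.8}$$
where $\mathsf r_u$ is a remainder of order $2(J-j)+\frac12$.

*Step 2: one integration by parts.* Let $\mathsf b$ be any admissible function of $\Pi_j\beta$. Apply (T2) in block $j$, conditionally on $\Pi_{j-1}\beta$, and let $U_u$ be the resulting elements. They are functions of $\Pi_j\beta$. Put $\mathcal T\mathsf b=\sum_uU_u\mathsf g_u$. Substituting (B.8) gives
$$\mathbb E_{j-1}[\mathsf b\mathsf L_j]=(\mathbb E_{j-1}\mathsf b)\mathsf L_{j-1}+\mathbb E_{j-1}\big[(\mathcal T\mathsf b)^{\le D}\mathsf L_j\big]+\mathbb E_{j-1}[\mathsf r'\mathsf L],\tag{B.9}$$
where
$$\mathsf r'=(\mathcal T\mathsf b)^{>D}+\sum_uU_u\mathsf r_u.$$

For degrees $m,m'\le D$, we have the pointwise bound
$$\Big\|\sum_uU_u^{(m)}\otimes\mathsf g_u^{(m')}\Big\|\le\Big(\sum_u\|U_u^{(m)}\|^2\Big)^{1/2}\sup_v\|\partial_v\mathsf K_j^{(m')}\|,$$
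where $v$ ranges over unit vectors in block $j$. By (A.1), Lemma B.5 and Hölder's inequality, the right side has $L^q$ norm at most $C_q\delta^{m+m'}$. Since multiplication is bounded in these degrees, $(\mathcal T\mathsf b)^{\le D}$ is admissible and $(\mathcal T\mathsf b)^{>D}$ is a remainder of order zero.

The sum $\sum_uU_u\mathsf r_u$ has at most $n$ terms, each of order $2(J-j)+\frac12$. Hence $\mathsf r'$ is a remainder of order $2(J-j+1)$ and degree at most $(J-j+2)D$.

*Step 3: iteration.* Let $\mathsf b_0$ be the element $\mathsf b$ given by (B.6) at level $j$, and define $\mathsf b_{i+1}=(\mathcal T\mathsf b_i)^{\le D}$. Each application of $\mathcal T$ raises the lowest degree, because $\mathsf g_u$ has no constant term. Thus $\mathsf b_{D+1}=0$.

Apply $\mathbb E_{j-1}$ to (B.6), and then use (B.9) for $\mathsf b_0,\dots,\mathsf b_D$ in turn. This gives (B.6) at level $j-1$, with the admissible element $\sum_{i=0}^D\mathbb E_{j-1}\mathsf b_i$. ∎

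### B.5 Proof of Theorem 2.4

Choose $D$ so that $n^{2J}\delta^D\le n^{-K-1}$. For admissible $\mathsf a$, let $\mathsf b$ be the deterministic element (B.7) at $j=0$. Proposition B.6 and (A.3) give
$$\|\mathbb E[\mathsf a\mathsf L]\|_{\mathbb P}\le\|\mathsf b\|+Cn^{-K-1}.\tag{B.10}$$

We may apply this to any bounded scalar function $\mathsf a=\psi(\beta)$. Indeed, averaging $\psi$ over the component of $\beta$ orthogonal to the data does not change $\mathbb E[\psi\mathsf L]$. The density of this measure relative to $\mathbb P$ is $\mathbb E[\psi\mid y]$.

*Proof of (iii).* Take $\mathsf a=\psi-\mathbb E\psi$. Then $\mathsf b$ is admissible and has no constant term, so $\|\mathsf b\|\le C\delta$. We may assume that $K\ge\eta$, and then (B.10) gives (iii).

*Proof of (ii).* Take $\mathsf a=f^*(x)-\zeta_0(\tau)$. The element $\mathbb E[\mathsf a\mathsf L]\mathsf L_0^{-1}$ is the derivative of $\log\mathbb E[(1+\lambda\mathsf a)\mathsf L]$ at $\lambda=0$. Hence
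$$\mathsf b_S=\kappa\big(\mathsf a,(\mathsf Y_i)_{i\in S}\big),\qquad1\le|S|\le D.$$

Adjoin $x_0=x$ to the dataset, and let $\tilde R_0,\dots,\tilde R_n$ be the new row sums. Put $M=2(\Lambda+\Delta)$. Proposition 2.3 gives
$$\tilde R_i\le M,\qquad\sum_i\tilde R_i\le\Delta^2+2\Lambda\le M^2.$$
Take $w_i=(\tilde R_i/M)^{1/k}$ and $B_{ii'}=\langle x_i,x_{i'}\rangle^2$ for $i\ne i'$. Then (B.5) holds for $a=k$ by definition, and for $a=1$ by Hölder's inequality. Lemmas B.3 and B.4, with the root at $x_0$, yield
$$\|\mathsf b^{(m)}\|^2\le C_mt^mM^{m-1}\tilde R_0.$$
Since $tM\le2$, we obtain
$$\|\mathsf b\|^2\le Ct\tilde R_0=Ct\|(X^\top x)^{\odot k}\|_2^2.$$
The smallest possible squared error is $\operatorname{Var}\tau(g)-\|\mathbb E[\mathsf a\mid y]\|_{L^2}^2$. So (B.10) proves (ii).

*Proof of (i).* Take $\mathsf a=\mathsf Y_i$, which is admissible by (A.2). Then $\mathbb E[\mathsf Y_i\mathsf L]=\mathbb P-\mathbb P_i$, where $\mathbb P_i$ is obtained from $\mathbb P$ by replacing $y_i$ with an independent draw from $\nu$.

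Differentiate $\log\mathbb E\prod_{i'}(1+\lambda_{i'}\mathsf Y_{i'})$ in $\lambda_i$ at $(1,\dots,1)$. This shows that $\mathsf b$ consists of the cumulants $(\mathsf K_0)_S$ with $i\in S$ and $2\le|S|\le D$. The argument for (ii), now without an extra point, gives
$$\|\mathsf b\|^2\le C\sum_{m=2}^Dt^mM^{m-2}R_i\le Ct^2R_i.$$

Put $F=(d\mathbb P/d\mathbb Q)^{1/2}$ and $F_i=(d\mathbb P_i/d\mathbb Q)^{1/2}$. The function $F_i$ does not depend on $y_i$. By Cauchy–Schwarz and (T3),
$$\mathrm{TV}(\mathbb P,\mathbb Q)^2\le1-(\mathbb E_{\mathbb Q}F)^2\le\sum_i\mathbb E_{\mathbb Q}(F-F_i)^2\le\sum_i\|\mathbb P-\mathbb P_i\|_{\mathbb P}^2.$$
By (B.10), the last sum is at most $Ct^2\Delta^2+Cn^{-2K}$. ∎

### B.6 Proof of Theorem 2.6

Write $\tau_0=\tau-\zeta_0(\tau)$, $\zeta=\zeta_k(\tau)$, and $\gamma=\max_{i\ne j}|G_{ij}|$. We use the variables $\xi_i$ from (2.2). Under $\mathbb Q$ they are independent and centered. Under $\mathbb P$, given $\beta$, they are independent with means $\tau_0(z_i)$. In both cases their second moments are at most $C/t$.

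By passing to subsequences, it suffices to treat the following two cases.

**Case 1: $t\Delta\ge\log n$.** Here $\Delta\to\infty$. We first show that
$$\max_iR_i\le C\Delta.\tag{B.11}$$
We have $R_i=\langle x_i,\sum_{j\ne i}G_{ij}^{2k-1}x_j\rangle$. Expanding the squared norm of the second vector and applying Hölder's inequality gives
$$R_i^2\le R_i+\Delta^{1/k}R_i^{2-1/k}.$$
Thus $R_i\le\max(2,2^k\Delta)$, which proves (B.11).

Let $E=G^{\odot k}-\mathrm{Id}$, and define
$$T=\xi^\top E\xi,\qquad T_1=\tau_0(z)^\top E\,\tau_0(z),\qquad T_0=h_k(z)^\top E\,h_k(z).$$
Under $\mathbb Q$ we have $\mathbb ET^2\le C\Delta^2/t^2$.

Under $\mathbb P$, the covariance matrix of $\tau_0(z)$ is $\sum_{a\ge k}\zeta_a(\tau)^2G^{\odot a}$, whose norm is at most $C(1+\Delta)$. Conditioning on $\beta$ therefore gives
$$\mathbb E(T-T_1)^2\le C\Delta^3/t+C\Delta^2/t^2=o(\Delta^4).$$

Next,
$$T_1-\zeta^2T_0=\sum_{i\ne j}E_{ij}\,\phi(z_i)\tilde\phi(z_j),$$
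where $\phi=\tau_0-\zeta h_k$ has rank at least $k+1$ and $\tilde\phi=\tau_0+\zeta h_k$ has rank at least $k$. Put $B_{ij}=|E_{ij}|$, so that $\|B\|_F=\Delta$. We expand the second moment, apply Lemma B.3(a), and group the terms by their number of distinct indices.

*Two indices.* These terms contribute $O(\Delta^2)$.

*Three indices.* Let $i$ be the shared index. The other two vertices have degree at least $k$ in each multigraph. The contribution is at most
$$C\sum_{i,j,j'}B_{ij}B_{ij'}\big(B_{jj'}+B_{ij}B_{ij'}\big)\le C\Big(\operatorname{Tr}B^3+\sum_iR_i^2\Big)\le C\Delta^3.$$

*Four indices.* Each multigraph has minimum degree at least $k$, and two of its vertices have degree at least $k+1$. Such a multigraph contains $k$ edge-disjoint spanning subgraphs, each a perfect matching or a star, and at least one further edge.

To see this, remove perfect matchings one at a time. If $k$ can be removed, an edge remains. Otherwise the process stops at a multigraph on four vertices with no isolated vertex and no perfect matching. This must be a star with multiple edges. One of the two vertices with the larger degree requirement is a leaf of the star, and it supplies the further edge.

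The further edge contributes at most $\gamma$. Hence each expectation is at most $C\gamma\sum_H\prod_{uv\in H}B_{uv}$, where $H$ ranges over the three matchings and the four stars. Multiplying by the two coefficients from $E$ and summing gives at most
$$C\gamma\Big(\Delta^4+\operatorname{Tr}B^4+\max_iR_i\cdot\operatorname{Tr}B^3\Big)\le C\gamma\Delta^4.$$

Since $\gamma\to0$, we conclude that $\mathbb E(T-\zeta^2T_0)^2=o(\Delta^4)$. The polynomial $T_0$ has degree at most $2k$ and mean $\Delta^2$. By (T4), $|T|/\Delta^2$ is bounded away from zero in $\mathbb P$-probability. The event
$$\big\{|T|\ge\Delta^2/\sqrt{\log n}\big\}$$
therefore has $\mathbb P$-probability tending to one and $\mathbb Q$-probability tending to zero.

**Case 2: $t\Delta<\log n$.** For large $n$ we have $t\Lambda\ge n^\eta/2$. Let $V$ attain $\Lambda$, and put
$$r=\dim V,\qquad\rho_i=\|\Pi_Vx_i\|,\qquad S=\sum_i\rho_i^{2k}=r\Lambda.$$
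Then $r\le n$ and $(1+\Delta)/\Lambda\to0$. Proposition 2.3(3) gives $r\to\infty$.

Discard the indices with $\rho_i=0$, and put $\hat x_i=\Pi_Vx_i/\rho_i$. For $b\in V$, define
$$a_i(b)=\rho_i^kh_k(\langle\hat x_i,b\rangle),\qquad F(b)=\sum_ia_i(b)\xi_i.$$

*The true parameter.* Under $\mathbb P$, we have $\mathbb EF(\Pi_V\beta)=\zeta S$. The expected conditional variance given $\beta$ is at most $CS/t=o(S^2)$.

The conditional mean is $\sum_ia_i(\Pi_V\beta)\tau_0(z_i)$. The diagonal terms contribute $O(S)$ to its variance. For $i\ne j$, apply Lemma B.3(b) to the four Gaussians associated with $\hat x_i,x_i,\hat x_j,x_j$. Note that
$$\langle x_i,\hat x_i\rangle=\rho_i,\qquad\langle x_i,\hat x_j\rangle=\rho_i\langle\hat x_i,\hat x_j\rangle.$$
A multigraph with $a\ge1$ edges between $x_i$ and $x_j$ has weight at most $|G_{ij}|^a(\rho_i\rho_j)^{(k-a)_+}$. One with no such edge must join the two pairs by another edge, so its weight is at most $(\rho_i\rho_j)^k|\langle\hat x_i,\hat x_j\rangle|$. The covariance of the $i$-th and $j$-th summands is thus at most
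$$C(\rho_i\rho_j)^k|G_{ij}|^k+C(\rho_i\rho_j)^{2k-1}\big(|G_{ij}|+|\langle\Pi_Vx_i,x_j\rangle|\big).$$

Proposition 2.3(2) gives $\sum_{i,j}\langle\Pi_Vx_i,x_j\rangle^{2k}\le\Lambda S$. By Hölder's inequality, the sum of these covariances is at most
$$CS^2\Big[\Delta/S+(\Delta/S)^{1/k}+r^{-1/(2k)}\Big]=o(S^2).$$
Hence $F(\Pi_V\beta)/S\to\zeta$ in probability.

*The test.* Let $\mathcal N$ be an $n^{-3}$-net, of size at most $(3n^4)^r$, contained in
$$\big\{b\in V:\ \|b\|\le n,\ \max_i|\langle\hat x_i,b\rangle|\le\log n\big\}.$$
This set contains $\Pi_V\beta$ with probability tending to one. Moving to the nearest net point changes $F$ by at most $Cn^{-3}(\log n)^k\sum_i|\xi_i|$. This tends to zero in probability, because $1/t\le\Lambda\le n$ for large $n$. Therefore
$$\mathbb P\Big(\max_{b\in\mathcal N}|F(b)|\ge|\zeta|S/2\Big)\to1.$$

Under $\mathbb Q$, for $|\lambda|\le t$,
$$\mathbb Ee^{\lambda\xi_i}\le1+p\big(e^{C\lambda^2\sigma_\varepsilon^2/p^2}-1\big)\le e^{C'\lambda^2/t}.$$
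On the net, $|a_i(b)|\le C\rho_i^k(\log n)^k$. Chernoff's bound with parameter $ct/(\log n)^{2k}$, followed by a union bound, gives
$$\mathbb Q\Big(\max_{b\in\mathcal N}|F(b)|\ge|\zeta|S/2\Big)\le2(3n^4)^r\exp\Big(-\frac{c'\,rt\Lambda}{(\log n)^{2k}}\Big)\to0.\qquad∎$$

### B.7 Proof of Corollary 2.8

We may assume that $\eta\le1$. Taking $V=\mathbb R^d$ shows that $N_*\le d$. Draw a pool of $n=d^{k+4}$ points from $\mathcal D_d$, and put
$$\hat M=\frac1n\sum_ix_i^{\otimes2k},\qquad M=\mathbb E\,x^{\otimes2k}.$$
By Markov's inequality, $\|\hat M-M\|_F\le\sqrt{d/n}$ with probability at least $1-1/d$. We also have
$$\|M\|_F^2=\mathbb E\langle x,x'\rangle^{2k},\qquad n^2\|\hat M\|_F^2=\Delta^2+n,\qquad\|\Pi_Vx\|^{2k}=\langle\Pi_V^{\otimes k},x^{\otimes2k}\rangle.$$
Since $\|\Pi_V^{\otimes k}\|_F\le d^{k/2}$, on this event the pool satisfies
$$\frac{\Lambda+\Delta}n=\frac1{N_*}+O(d^{-3/2})=\frac{1+o(1)}{N_*}.$$

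For (i), label the pool with probability $p=d^{-\eta/2}N_*/n$. Theorem 2.4 applies with a smaller fixed exponent. With probability tending to one, at least $N$ points are labelled, and the first $N$ of them form an i.i.d. labelled sample. Discarding the other points can neither increase total variation nor decrease the optimal prediction error. This proves (i).

For (ii), take $p=d^{\eta/2}N_*/n$. By a union bound, all pairwise inner products in the pool are at most $\gamma_d$ in absolute value with probability at least $1-1/d$. Theorem 2.6 therefore supplies a consistent test. With probability tending to one, at most $N$ points are labelled. The unlabelled points can be simulated from $\mathcal D_d$, so this test can be run from $N$ labelled samples. ∎
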